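\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HH}{\mathbb H}
\newcommand{\VV}{\mathbb V}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\A}{\mathrm A}
\newcommand{\D}{\mathrm D}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[2]{\smallskip\noindent\textbf{Step #1:} \textsl{#2}}

\begin{document}

\title[Blow-up for CBF equations with a monotone perturbation]
{3D convective Brinkman-Forchheimer equations perturbed by a maximal monotone operator: examples of blow-up and the threshold $4\beta\mu=1$}
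\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the convective Brinkman-Forchheimer (CBF) inclusion
\[
\frac{\partial y}{\partial t}-\mu\Delta y+(y\cdot\nabla)y+\beta|y|^{r-1}y+\nabla p+\Phi(y)\ni f,\qquad \nabla\cdot y=0,
\]
on the three-dimensional torus, where $\mu,\beta>0$ and $r\in[1,3]$. Here $\Phi$ is a maximal monotone operator whose domain contains $0$ and whose Yosida approximation satisfies a one-sided bound against the Stokes operator. For subdifferentials of this kind, Gautam, Kinra and Mohan obtained global strong solutions when $r=3$ and $2\beta\mu\ge1$, by an $m$-accretivity argument that does not use the subdifferential structure. We find the exact limit of such an argument. Strong solutions are global for all such $\Phi$ and all regular data \emph{if and only if $r=3$ and $4\beta\mu\ge1$}. In every other case we construct a time-independent $\Phi$ and a smooth initial velocity for which the unforced solution \emph{blows up in finite time}. This $\Phi$ is not required to be a subdifferential, and near the threshold it cannot be one: for subdifferentials in the same class, we prove global existence when $r=3$ and $4\beta\mu\ge1-2^{-84}$.
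\end{abstract}

\maketitle

\section{Introduction}

\subsection{The model}
Let $\T^3=(\R/\mathbb Z)^3$. We consider the CBF equations of porous media flow with a multi-valued perturbation:
\begin{equation}\label{model}
\left\{\begin{aligned}
\frac{\partial y}{\partial t}-\mu\Delta y+(y\cdot\nabla)y+\beta|y|^{r-1}y+\nabla p+\Phi(y)&\ni f&&\text{in }\T^3\times(0,T),\\
\nabla\cdot y&=0&&\text{in }\T^3\times(0,T),\\
y(0)&=y_0&&\text{in }\T^3.
\end{aligned}\right.
\end{equation}
The unknowns are the velocity $y$ and the pressure $p$. The constants $\mu,\beta>0$ are the Brinkman and Forchheimer coefficients, and $r\in[1,3]$ throughout. As in the analysis of \cite{GKM}, the linear Darcy term is left out. The operator $\Phi$ is maximal monotone on the solenoidal $L^2$ fields and does not depend on time. In applications it is a feedback law. For $r=3$ the damping respects the scaling of the Navier-Stokes equations (NSE), and its strength is measured by $\beta\mu$.

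\subsection{Literature survey}
For $\Phi=0$, Hajduk and Robinson \cite{HR} proved global regularity when $r=3$ and $4\beta\mu\ge1$. Existence and uniqueness in $\R^3$ under this condition are treated in \cite{JB}. The monotonicity approach to the critical equations has been carried out under $2\beta\mu\ge1$ or $2\beta\mu>1$, see \cite{GM,JGM}.

Barbu and Sritharan \cite{BS} added normal cones to the NSE in order to design flow invariance preserving controllers, and Lefter \cite{Le} treated more general potentials. Their strong solutions are local in time in 3D, as are the large-data solutions of Kashiwabara \cite{Ka}. The work closest to ours is that of Gautam, Kinra and Mohan \cite{GKM}. Under Hypothesis \ref{hyp} below, they solve \eqref{model} globally for $r=3$ with $2\beta\mu\ge1$ \cite[Theorem 2.4]{GKM}, and locally in the remaining cases with $r\le3$ \cite[Theorem A.6]{GKM}. They also obtain global solutions for $r>3$. Their existence argument \cite[Propositions 3.3 and 3.5]{GKM} rests on $m$-accretivity and does not use the assumption (H.1) that $\Phi$ is a subdifferential.

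Singular solutions are known for several relatives of the NSE. These include the Navier-Stokes inequality \cite{Sc}, an averaged equation \cite{Ta}, and the NSE with a rough force \cite{GG} or a smooth force (see \cite{LR}). Miller \cite{Mi} obtained blow-up under a linear constraint, which is a maximal monotone perturbation, with the weak dissipation $(-\Delta)^a$, $a<\log3/(6\log2)$. None of these models contains cubic damping.

\subsection{Difficulties, approaches and novelties}
We show that, once (H.1) is omitted, the condition $2\beta\mu\ge1$ can be relaxed to $4\beta\mu\ge1$ and no further. The relaxation is a small refinement of \cite{GKM}. The main result is the blow-up example, which reaches all the way to the threshold.

Write the equation as $y'+\G(y)+\Phi(y)\ni0$. We prescribe a singular curve $y(t)$ and put $\xi=-y'-\G(y)$, as one does to produce a singular force (cf. \cite{GG}). Here, however, the pairs $(y(t),\xi(t))$ must form a monotone set. This means that
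\begin{equation}\label{chord}
\frac12\frac{d}{dt}\|y(t+h)-y(t)\|_{L^2}^2+\langle\G(y(t+h))-\G(y(t)),y(t+h)-y(t)\rangle\le0
\end{equation}
for all $t$ and all $h$. Three difficulties arise.

First, for small $h$, \eqref{chord} lets $\|y'\|_{L^2}$ grow only along directions in which $\G$ is not monotone. We find such directions for every $4\beta\mu<1$ by placing a swirl around a line sink. Inflow intensifies the swirl, as in Burgers' vortex \cite{Bu}, and the exact constant comes from the failure of Hardy's inequality in the plane. We call the resulting flows \emph{amplifiers}.

Second, blow-up requires ever smaller amplifiers. Near the threshold an amplifier gains only a small fraction of what it costs in \eqref{chord} to switch it on. We therefore add \emph{reservoirs}. A reservoir is filled at low power while an amplifier runs. Later it is emptied at high power, during a much shorter time, to pay for a smaller amplifier. It rotates rapidly in a space of large dimension, so it is almost orthogonal to its own past, and emptying it shortens the chords in \eqref{chord}. The general idea of a machine that powers a smaller copy of itself is due to Tao \cite{Ta}.

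Third, the condition (H.3) must hold on the whole graph of a maximal monotone extension. We enforce it by making the set $\Phi(0)$ large before extending.

Finally, subdifferentials satisfy a variational inequality that limits the storage of energy. A self-improvement argument in the spirit of Gehring \cite{Ge} then gives global existence slightly below $4\beta\mu=1$, where $m$-accretivity is lost.

\subsection{Outline of the paper}
Section \ref{sec2} contains the functional setting and the main results. Section \ref{sec3} gives local solvability and a continuation criterion. The example is constructed in Section \ref{sec4}, and global existence is proved in Section \ref{sec5}.

\section{Functional Settings and Preliminaries}\label{sec2}

\subsection{Function spaces}
Let $\HH$ and $\VV$ be the spaces of divergence-free fields in $L^2(\T^3;\R^3)$ and $H^1(\T^3;\R^3)$. No condition is imposed on the mean. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, $\|\cdot\|_q$ for the $L^q$ norm, and $\langle\cdot,\cdot\rangle$ for the duality between $\VV'$ and $\VV$. The Leray projection is denoted by $\mathcal P$.

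\subsection{Linear, bilinear and nonlinear operators}
The Stokes operator $\A=-\Delta$, with $\D(\A)=\VV\cap H^2$, is self-adjoint and nonnegative in $\HH$. The form $b(u,v,w)=\int(u\cdot\nabla)v\cdot w\,dx$ is antisymmetric in $v,w$. We put
\[
\mathcal B(y)=\mathcal P[(y\cdot\nabla)y],\qquad \mathcal C(y)=\mathcal P[|y|^{r-1}y],\qquad \G=\mu\A+\mathcal B+\beta\mathcal C.
\]
For $y,z\in\VV$ and $v=y-z$,
\begin{equation}\label{loc}
\langle\G(y)-\G(z),v\rangle=\mu\|\nabla v\|^2+b(v,z,v)+\beta\int\big(|y|^{r-1}y-|z|^{r-1}z\big)\cdot v\,dx,
\end{equation}
and the last term is nonnegative. The Sobolev, interpolation and Young inequalities give
\begin{gather}
\langle\G(y)-\G(z),v\rangle\ge\tfrac\mu2\|\nabla v\|^2-C(1+\|z\|_{\VV}^4)\|v\|^2,\label{locmon}\\
\|\mathcal B(y)\|\le C\|y\|_{\VV}^{3/2}\|y\|_{H^2}^{1/2},\qquad \|\mathcal C(y)\|\le C(1+\|y\|_{\VV}^3).\label{BC}
\end{gather}

\begin{lemma}\label{mon}
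If $r=3$, then for all $y,z\in\VV$,
\[
\langle\G(y)-\G(z),y-z\rangle\ge\Big(\mu-\frac1{4\beta}\Big)\|\nabla(y-z)\|^2+\frac\beta4\|y-z\|_4^4.
\]
\end{lemma}

\begin{proof}
Write $y=u+w$ and $z=u-w$. One quarter of the left-hand side equals
\[
\mu\|\nabla w\|^2-b(w,w,u)+\beta\int\big(|u|^2|w|^2+2(u\cdot w)^2+|w|^4\big)dx,
\]
and $|b(w,w,u)|\le\frac1{4\beta}\|\nabla w\|^2+\beta\int|u|^2|w|^2dx$.
\end{proof}

\subsection{Maximal monotone operators}
For a maximal monotone $\Phi\subset\HH\times\HH$, the Yosida approximation is $\Phi_\lambda=\lambda^{-1}(I-(I+\lambda\Phi)^{-1})$. It is monotone, $\Phi_\lambda(y)\in\Phi((I+\lambda\Phi)^{-1}y)$, and $\|\Phi_\lambda(y)\|\le\|\xi\|$ for $\xi\in\Phi(y)$. We use four classical facts.
\begin{itemize}
\item[(F1)] A monotone set has a maximal monotone extension whose domain lies in the closed convex hull of the original domain \cite[Corollaire 2.1]{Br}.
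\item[(F2)] For $g\in\HH$, the equation $y_\lambda+\mu\A y_\lambda+\Phi_\lambda(y_\lambda)=g$ has a unique solution. If $\Phi_\lambda(y_\lambda)$ stays bounded as $\lambda\to0$, then $y_\lambda$ converges to the unique solution of $y+\mu\A y+\Phi(y)\ni g$ \cite[Th\'eor\`eme 2.4]{Br}.
\item[(F3)] If $\mathfrak A+\kappa I$ is maximal monotone, $y_0\in\D(\mathfrak A)$ and $f\in W^{1,1}(0,T;\HH)$, then $y'+\mathfrak A(y)\ni f$, $y(0)=y_0$, has a solution in $W^{1,\infty}(0,T;\HH)$ \cite[Chapter 4, Theorems 1.4--1.6]{Ba}.
\item[(F4)] If $\varphi$ is proper, convex and lower semicontinuous, $y,y',\xi\in L^2(0,T;\HH)$ and $\xi\in\partial\varphi(y)$ a.e., then $\varphi(y)$ is absolutely continuous with derivative $(\xi,y')$ \cite[Lemme 3.3]{Br}.
\end{itemize}

\subsection{Main results}
For $r\le3$, the following conditions are those of \cite[Hypothesis 2.2]{GKM}.

\begin{hypothesis}\label{hyp}
The operator $\Phi\subset\HH\times\HH$ is maximal monotone, and:
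\begin{itemize}
\item[(H.1)] $\Phi=\partial\varphi$ for a proper, convex, lower semicontinuous function $\varphi$;
\item[(H.2)] $0\in\D(\Phi)$;
\item[(H.3)] there are $\gamma\ge0$ and $\varsigma\in(0,1/\mu)$ such that, for all $\lambda>0$ and $y\in\D(\A)$,
\[
(\A y,\Phi_\lambda(y))\ge-\gamma(1+\|y\|^2)-\varsigma\|\Phi_\lambda(y)\|^2.
\]
\end{itemize}
\end{hypothesis}

We call $\Phi$ \emph{admissible} if it is maximal monotone and satisfies (H.2) and (H.3). A \emph{strong solution} on $[0,T]$ is a function $y\in W^{1,\infty}(0,T;\HH)\cap L^\infty(0,T;\D(\A))$ such that
\begin{equation}\label{eq}
y'(t)+\G(y(t))+\Phi(y(t))\ni f(t)\quad\text{for a.e. }t,\qquad y(0)=y_0.
\end{equation}

\begin{theorem}\label{blow}
Let $r\in[1,3)$, or let $r=3$ and $4\beta\mu<1$. For every $\varsigma\in(0,1/\mu)$ there exist a maximal monotone operator $\Phi$, constants $T,c>0$ and a field $y\in C^\infty(\T^3\times[0,T))$ such that:
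\begin{itemize}
\item[(i)] $0\in\Phi(0)$, and \textup{(H.3)} holds with this $\varsigma$ and $\gamma=0$;
\item[(ii)] $y(0)\in\D(\A)\cap\D(\Phi)$, and for every $T'<T$ the field $y$ is the unique strong solution on $[0,T']$ of \eqref{eq} with $f=0$ and $y_0=y(0)$;
\item[(iii)] $\|\nabla y(t)\|^2\ge c(T-t)^{-51/100}$ and $\|y(t)\|_\infty\ge c(T-t)^{-51/100}$ for $0\le t<T$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{glob}
Let $r=3$ and let $\Phi$ be admissible. Assume that either
\begin{itemize}
\item[(a)] $4\beta\mu\ge1$, or
\item[(b)] $\Phi$ satisfies \textup{(H.1)} and $4\beta\mu\ge1-2^{-84}$.
\end{itemize}
Then, for all $T>0$, $y_0\in\D(\A)\cap\D(\Phi)$ and $f\in W^{1,1}(0,T;\HH)$, problem \eqref{eq} has a unique strong solution on $[0,T]$.
\end{theorem}

\begin{remark}\upshape
1.) For $r\in[1,3]$, global strong solvability therefore holds for all admissible $\Phi$ and all such data if and only if $r=3$ and $4\beta\mu\ge1$.

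2.) The operator in Theorem \ref{blow} depends on $r,\beta,\mu,\varsigma$ and is obtained from (F1), not from a formula. By (b), no example of this kind satisfies (H.1) when $r=3$ and $1-2^{-84}\le4\beta\mu<1$. The number $2^{-84}$ is not optimized, and we do not determine the threshold under (H.1).

3.) Strong solutions have all the regularity listed in \cite[Theorem 2.4]{GKM}. Indeed $y\in C([0,T];\VV\cap L^\infty)$ by interpolation, and $y'\in L^2(0,T;\VV)$ follows by applying \eqref{locmon} to time translates of $y$.
\end{remark}

\section{Abstract results}\label{sec3}

In this section $\Phi$ is admissible and $\zeta_0\in\Phi(0)$ is fixed. We follow the scheme of Yosida approximation and truncation in \cite{BS,Le,GKM}, and give the proofs to make clear that (H.1) is not needed.

\begin{proposition}\label{stat}
The operator $\mu\A+\Phi$ with domain $\D(\A)\cap\D(\Phi)$ is maximal monotone, and
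\begin{equation}\label{ell}
\|y\|_{H^2}\le C\big(1+\|y\|+\|\mu\A y+\xi\|\big)\qquad\text{for }y\in\D(\A),\ \xi\in\Phi(y).
\end{equation}
\end{proposition}

\begin{proof}
Let $y_\lambda$ be as in (F2). Testing with $y_\lambda$ gives $\|y_\lambda\|\le\|g\|+\|\zeta_0\|$. Testing with $\Phi_\lambda(y_\lambda)$ and using (H.3) gives
\[
(1-\mu\varsigma)\|\Phi_\lambda(y_\lambda)\|^2\le\|g-y_\lambda\|\,\|\Phi_\lambda(y_\lambda)\|+\mu\gamma(1+\|y_\lambda\|^2).
\]
Hence $\|\Phi_\lambda(y_\lambda)\|+\|\A y_\lambda\|\le C(1+\|g\|)$, and (F2) yields maximality. To obtain \eqref{ell}, take $g=y+\mu\A y+\xi$ and let $\lambda\to0$.
\end{proof}

\begin{proposition}\label{local}
Let $y_0\in\D(\A)\cap\D(\Phi)$ and $f\in W^{1,1}(0,T;\HH)$. Strong solutions of \eqref{eq} are unique. If there is none on $[0,T]$, then $\G$ is not monotone, and there are $T_*\in(0,T]$ and a solution $y$, strong on each $[0,T']\subset[0,T_*)$, such that $\|\nabla y\|$ is unbounded on $[0,T_*)$ and
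\begin{equation}\label{apr}
\sup_{t<T_*}\|y\|+\int_0^{T_*}\|y\|_{r+1}^{r+1}dt<\infty,\qquad \|y\|_{H^2}\le C\big(1+\|y'\|+\|y\|_{\VV}^3\big)\ \text{ a.e.}
\end{equation}
\end{proposition}

\begin{proof}
Uniqueness follows from \eqref{locmon}, the monotonicity of $\Phi$ and Gronwall's inequality.

\step{I}{A truncated problem.}
For $K>\|y_0\|_\infty$, choose $\Theta\in C_c^\infty(\R^3;\R^3)$ equal to the identity on the ball of radius $K$, and put
\[
\mathcal T(y)=\mathcal P\big[\operatorname{div}(\Theta(y)\otimes\Theta(y))+\beta|\Theta(y)|^{r-1}\Theta(y)\big].
\]
Then $\mathcal T:\HH\to\VV'$ is Lipschitz and $\|\mathcal T(y)\|\le C_K\|y\|_{\VV}$. So $\mu\A+\Phi+\mathcal T+\kappa I$ is monotone for large $\kappa$.

For $g\in\HH$ and $\kappa\ge\mu$, consider the map $z\mapsto(\kappa I+\mu\A+\Phi)^{-1}(g-\mathcal T(z))$ of $\VV$ into itself. In the norm $(\kappa\|z\|^2+\mu\|\nabla z\|^2)^{1/2}$ it has Lipschitz constant at most $C_K(\kappa\mu)^{-1/2}$. It thus has a fixed point for all large $\kappa$, which shows that $\mu\A+\Phi+\mathcal T+\kappa I$ is maximal monotone.

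By (F3) and \eqref{ell}, the truncated problem has a solution in
\[
W^{1,\infty}(0,T;\HH)\cap L^\infty(0,T;\D(\A))\subset C([0,T];L^\infty).
\]
It solves \eqref{eq} as long as $\|y\|_\infty\le K$. Suppose that \eqref{eq} has no strong solution on $[0,T]$. Letting $K\to\infty$ and using uniqueness, we get a solution on some $[0,T_*)$ with $\|y\|_\infty$ unbounded.

\step{II}{Continuation.}
Testing \eqref{eq} with $y$ gives
\[
(y',y)+\mu\|\nabla y\|^2+\beta\|y\|_{r+1}^{r+1}\le(f-\zeta_0,y).
\]
This proves the first part of \eqref{apr}, and also $\|y\|_{\VV}^2\le C(1+\|y'\|)$. The second part of \eqref{apr} follows from \eqref{ell} and \eqref{BC}. Since $H^2\subset L^\infty$, we conclude that $y'\notin L^\infty(0,T_*;\HH)$.

If $\G$ were monotone, or if $\|\nabla y\|$ were bounded (use \eqref{locmon}), Gronwall's inequality would give
\[
\|y(t+h)-y(t)\|\le C\big(\|y(h)-y_0\|+h\|f'\|_{L^1(0,T;\HH)}\big)\le Ch
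\]
for small $h$ and all $t<T_*-h$. This is a contradiction.
\end{proof}

\section{Proof of Theorem \ref{blow}}\label{sec4}

Throughout this section either $r<3$, or $r=3$ and $4\beta\mu<1$.

\subsection{A swirl around a line sink}
Let
\[
\Sigma=\big([0,1]\times\{0\}\big)\cup\big(\{1\}\times\{|w|\le1\}\big)\subset\R\times\R^2.
\]

\begin{lemma}\label{sink}
There are nonzero, divergence-free, pointwise orthogonal fields $U,W_1,W_2\in C_c^\infty(\R^3;\R^3)$ with $\|W_1\|=\|W_2\|$, and constants $c_0,C_0>0$, with the following property. Put
\[
Z_N(m,w)(x)=N\,(mU+w_1W_1+w_2W_2)(Nx).
\]
If $N$ is large, $(m,w),(\tilde m,\tilde w)\in\Sigma$, $z=Z_N(m,w)$ and $\tilde z=Z_N(\tilde m,\tilde w)$, then
\begin{equation}\label{gain}
\langle\G(z)-\G(\tilde z),z-\tilde z\rangle\le N\big(C_0|m-\tilde m|^2-c_0|w-\tilde w|^2\big).
\end{equation}
\end{lemma}

For large $N$ these fields have small support, so we may regard them as fields on $\T^3$.

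\begin{proof}
\step{I}{One negative direction.}
Use cylindrical coordinates $(\rho,\theta,x_3)$. Let $g(\rho,x_3)$ and $\Psi(\rho,x_3)$ be smooth and compactly supported in $\{\rho>0\}$, with $\Psi=2\mu x_3$ near $\operatorname{supp}g$. The fields
\[
W_0=g\,e_\theta,\qquad U_0=\rho^{-1}(-\partial_3\Psi\,e_\rho+\partial_\rho\Psi\,e_3)
\]
are divergence-free and pointwise orthogonal, and $U_0=-2\mu\rho^{-1}e_\rho$ near $\operatorname{supp}g$. Therefore
\[
|\nabla W_0|^2=|\nabla g|^2+\rho^{-2}g^2,\qquad (W_0\cdot\nabla)U_0\cdot W_0=-2\mu\rho^{-2}g^2.
\]
Let $\G_1$ be the operator $\G$ on $\R^3$, with $\beta$ replaced by a constant $\beta_1>0$. The function $F(\lambda)=\langle\G_1(U_0+\lambda W_0),W_0\rangle$ is $C^1$, and
\begin{equation}\label{Fprime}
F'(0)=\mu\int|\nabla g|^2dx-\mu\int\frac{g^2}{\rho^2}dx+\beta_1\int\Big(\frac{2\mu}\rho\Big)^{r-1}g^2dx.
\end{equation}
Take $g=\phi(L_1^{-1}\ln\rho)\,\phi(L_2^{-1}x_3)$ with $0\ne\phi\in C_c^\infty(\R)$. Then
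\[
\frac{\int|\nabla g|^2dx}{\int\rho^{-2}g^2dx}=\frac{\int\phi'^2}{L_1^2\int\phi^2}+\frac{C(L_1)}{L_2^2},
\]
which can be made arbitrarily small.

If $r=3$, put $\beta_1=\beta$. The last two terms in \eqref{Fprime} then add up to $-\mu(1-4\beta\mu)\int\rho^{-2}g^2dx$, so we can arrange $F'(0)<0$. If $r<3$, we obtain $F'(0)<0$ by making the quotient less than $1$ and then taking $\beta_1$ small.

\step{II}{Proof of \eqref{gain}.}
Choose $\varepsilon>0$ with $F'\le F'(0)/2$ on $[-\varepsilon,\varepsilon]$. Choose $x_0$ so large that $U_0,W_0$ are supported in the ball of radius $|x_0|/3$ about the origin, and put
\[
U=U_0+U_0(\cdot-x_0),\qquad W_1=\varepsilon W_0,\qquad W_2=\varepsilon W_0(\cdot-x_0).
\]
Let $S$ be the left-hand side of \eqref{gain} for $N=1$, with $\G_1$ in place of $\G$. If $m=\tilde m=1$, then $S\le-2c_0|w-\tilde w|^2$ with $c_0=\varepsilon^2|F'(0)|/4$.

The pairings of $\G_1(Z_1(m,w))$ with $U,W_1,W_2$ are locally Lipschitz in $(m,w)$. So $S\le C|m-\tilde m|^2$ if $w=\tilde w$. If $w\ne\tilde w$, one of $m,\tilde m$ equals $1$, and replacing the other by $1$ changes $S$ by at most $C|m-\tilde m|(|m-\tilde m|+|w-\tilde w|)$. By Young's inequality, in all cases
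\[
S\le C_0|m-\tilde m|^2-c_0|w-\tilde w|^2.
\]
Under the rescaling by $N$, the three terms in \eqref{loc} are multiplied by $N$, $N$ and $N^{r-2}$. The third is nonnegative, so \eqref{gain} holds once $\beta N^{r-3}\le\beta_1$.
\end{proof}

\begin{remark}\upshape
For $m=\tilde m=1$, the right-hand side of \eqref{gain} equals $-cN^2\|z-\tilde z\|^2$. Hence $\G+\kappa I$ is not accretive for any $\kappa$.
\end{remark}

\subsection{Notation}
We use the backward time $\tau=T-t$, and a dot denotes $d/d\tau$. For two backward times $0<s<t\le1$ we write
\[
h=t-s,\qquad [g]=g(t)-g(s),\qquad \sum_\tau g=g(s)+g(t),\qquad \omega(x)=\min\{1,x^2\}.
\]
A \emph{curve} is a divergence-free field $z(\tau)$ that is smooth in $(x,\tau)$ for $\tau>0$. We define
\[
\M_z(s,t)=([\dot z],[z])-\langle[\G(z)],[z]\rangle,\qquad \E_z(\tau)=(\dot z,z)-\langle\G(z),z\rangle.
\]
By \eqref{loc}, both quantities are additive over curves supported in fixed disjoint subsets of $\T^3$.

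Suppose that $z=aX$, where $a$ is scalar and the $X(\tau)$ are unit vectors of a Hilbert space with $(X(s),X(t))=k(h)$. Then
\begin{equation}\label{rot}
\|[z]\|^2=(1-k)\sum_\tau a^2+k[a]^2,\qquad ([\dot z],[z])=(1-k)\sum_\tau a\dot a+k[a][\dot a].
\end{equation}
The second identity follows from the first by applying $\frac12(\partial_s+\partial_t)$.

For a large integer $j$, put
\[
\sigma=\sigma_j=2^{-j},\qquad N=\sigma^{-51/100},\qquad I_j=[\sigma,2\sigma],\qquad J_j=[\sigma/4,4\sigma].
\]
The cubes $Q_i=\big(\frac1{i+1},\frac1i\big)^3\subset\T^3$ are disjoint. The positive constants $c,C$ below do not depend on $j,s,t$ or $\tau$.

\subsection{Amplifiers}

\begin{lemma}\label{amp}
For all large $j$ there is a curve $v_j$, supported in $Q_{2j+1}$ and vanishing for $\tau\notin J_j$, such that
\begin{gather}
\M_{v_j}\ge\sum_\tau\Big(cN\omega(\sigma^{-3}h)\one_{I_j}-CjN\omega(h/\sigma)\one_{J_j}\Big),\label{amp1}\\
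\|v_j\|\le CjN^{-1/2},\qquad |\E_{v_j}|\le CjN,\qquad \|\A v_j\|\le CjN^{3/2},\label{amp2}\\
\|\nabla v_j\|^2\ge cN\quad\text{and}\quad\|v_j\|_\infty\ge cN\quad\text{on }I_j.\label{amp3}
\end{gather}
\end{lemma}

\begin{proof}
Fix $[0,1]$-valued functions $\eta\in C_c^\infty(\frac12,3)$ and $\tilde\eta\in C_c^\infty(\frac14,4)$, with $\eta=1$ on $[1,2]$ and $\tilde\eta=1$ on $[\frac12,3]$. For $0\le i\le3j$, put
\[
m=\tilde\eta(\tau/\sigma),\qquad q=\eta(\tau/\sigma)^{100},\qquad z_i=Z_N\big(m,\ q\,(\cos2^i\tau,\sin2^i\tau)\big).
\]
The argument of $Z_N$ lies in $\Sigma$. These curves are supported in a ball of radius $C/N$. For large $j$ we can therefore translate them to disjoint balls in $Q_{2j+1}$. Let $v_j$ be the sum of the translates. Since $N^{-1}\sigma^{-1}=N\sigma^{1/50}\le N$, scaling gives \eqref{amp2} and \eqref{amp3}.

By \eqref{gain}, and by \eqref{rot} with $k=\cos2^ih$,
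\begin{align*}
\M_{z_i}\ge{}&(1-k)\sum_\tau\big(c_0Nq^2+N^{-1}\|W_1\|^2q\dot q\big)\\
&-CN\big([m]^2+[q]^2\big)-CN^{-1}\big(|[m][\dot m]|+|[q][\dot q]|\big).
\end{align*}
The second line is at least $-CN\omega(h/\sigma)\sum_\tau\one_{J_j}$. In the first line, Young's inequality gives
\[
c_0Nq^2+N^{-1}\|W_1\|^2q\dot q\ge N\big(c_0\eta^{200}-C\sigma^{1/50}\eta^{199}\big)\ge\tfrac{c_0}2N\one_{I_j}-CN\sigma^4\one_{J_j}.
\]
Moreover $\sigma^4(1-k)\le2\sigma^4\omega(\sigma^{-3}h)\le2\omega(h/\sigma)$. Thus
\[
\M_{z_i}\ge\sum_\tau\Big(\tfrac{c_0}2N(1-\cos2^ih)\one_{I_j}-CN\omega(h/\sigma)\one_{J_j}\Big).
\]
For the largest $i\le3j$ with $2^ih\le1$, either $i=3j$ or $2^ih>\frac12$. In both cases $1-\cos2^ih\ge c\,\omega(\sigma^{-3}h)$. Summing over $i$ proves \eqref{amp1}.
\end{proof}

\subsection{Reservoirs}
Fix a smooth function $\psi$ with $\psi=0$ on $[0,1]$, $\psi'>0$ on $(1,11)$ and $\psi=1$ on $[11,\infty)$. The function
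\[
d_j(\tau)=\sigma^{-7/4}(\psi\psi')(\sigma^{-9/4}\tau)\ge0
\]
will measure the rate at which the $j$th reservoir is emptied.

\begin{lemma}\label{res}
For all large $j$ there is a curve $R_j$, supported in $Q_{2j}$ and vanishing for $\tau\notin[\sigma^{9/4},2\sigma]$, such that
\begin{equation}\label{res2}
\|R_j\|\le C\sigma^{1/4},\qquad \|\A R_j\|\le C\sigma^{-3/4},\qquad \E_{R_j}\ge d_j-C\sigma^{-1/2}\one_{I_j},
\end{equation}
and
\begin{equation}\label{res1}
\begin{aligned}
\M_{R_j}\ge{}&\sum_\tau\Big(c\,\omega(\sigma^{-7/3}h)\,d_j-C\sigma^{-1/2}\omega(\sigma^{-3}h)\one_{I_j}\Big)\\
&-C\sigma^{1/2}s^{-26/27}\omega(s^{-28/27}h)\,\one_{\{\sigma\le s^{4/9}\}}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
\step{I}{A rapid rotation.}
Let $n=\lceil\sigma^{-4/3}\rceil$ and $\nu=n/\sigma$, so that $\sigma^{-7/3}\le\nu\le\sigma^{-3}$. The cube $Q_{2j}$ contains $2n$ disjoint balls of radius $\ell=cj^{-2}n^{-1/3}$, and
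\[
\ell^{-2}\le Cj^4\sigma^{-8/9}\le C\sigma^{-9/10}.
\]
Fix a smooth divergence-free field $g_0$ supported in the unit ball, with $\|g_0\|=1$. Let $g_1,\dots,g_{2n}$ be the translates of $\ell^{-3/2}g_0(\cdot/\ell)$ to these balls, and put
\[
X(\tau)=n^{-1/2}\sum_{l=1}^n\big(\cos(l\tau/\sigma)\,g_l+\sin(l\tau/\sigma)\,g_{n+l}\big).
\]
Then $\|X\|=1$, $\|X\|_\infty\le Cj^3$, and $(X(s),X(t))=k(h)=\frac1n\sum_{l=1}^n\cos(lh/\sigma)$. For $0<h\le2\sigma$ we have
\begin{equation}\label{ker}
|k|\le\min\Big\{1,\frac\pi{\nu h}\Big\},\qquad c\,\omega(\nu h)\le1-k\le2\,\omega(\nu h).
\end{equation}
Indeed, summing the geometric series gives $n|k|\le1/\sin(h/2\sigma)\le\pi\sigma/h$. This also gives the lower bound for $1-k$ when $\nu h\ge2\pi$. When $\nu h\le2\pi$, apply $1-\cos x\ge2x^2/\pi^2$ to the terms with $l\le n/2$. The upper bound follows from $1-\cos x\le2\omega(x)$.

\step{II}{The amplitude and proof of \eqref{res2}.}
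Fix a smooth $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $R_j=aX$, where
\[
a(\tau)=\sigma^{1/4}e^{\tau/\sigma}\chi(\tau/\sigma)\,\psi(\sigma^{-9/4}\tau).
\]
Then
\begin{equation}\label{sym}
|a|+\tau|\dot a|+\tau^2|\ddot a|\le C\sigma^{1/4},
\end{equation}
and in particular $\|R_j\|_\infty\le C$. On the span of $g_1,\dots,g_{2n}$ we have $\|\nabla z\|\le C\ell^{-1}\|z\|$ and $\|\A z\|\le C\ell^{-2}\|z\|$. This gives the first two bounds in \eqref{res2}. By \eqref{loc} and the antisymmetry of $b$, it also gives, for large $j$,
\begin{equation}\label{visc}
\langle\G(z)-\G(\tilde z),z-\tilde z\rangle\le C\ell^{-2}\|z-\tilde z\|^2\le\sigma^{-1}\|z-\tilde z\|^2
\end{equation}
whenever $z,\tilde z$ are values of $R_j$, including the value $0$.

Hence $\E_{R_j}\ge P:=a\dot a-a^2/\sigma$. For $\tau\le\sigma$ we have $P=e^{2\tau/\sigma}d_j$. For $\tau\ge\sigma$ we have $d_j=0$ and $|P|\le C\sigma^{-1/2}\one_{I_j}$. So the positive and negative parts of $P$ satisfy
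\begin{equation}\label{P}
P^+\ge d_j,\qquad P^-\le C\sigma^{-1/2}\one_{I_j}.
\end{equation}
This completes the proof of \eqref{res2}.

\step{III}{Proof of \eqref{res1}.}
We may assume $s\le2\sigma$, since otherwise $\M_{R_j}=0$ and $d_j(s)=d_j(t)=0$.

\emph{Case 1: $s<\sigma^{9/4}$ or $h>2\sigma$.} Then $R_j$ vanishes near $s$ or near $t$, so $\M_{R_j}=\sum_\tau\E_{R_j}$. If one of $s,t$ lies in $I_j$, then $h\ge\sigma/2$ and $\omega(\sigma^{-3}h)=1$. Thus \eqref{res1} follows from \eqref{res2}.

\emph{Case 2: $s\ge\sigma^{9/4}$ and $h\le2\sigma$.} By \eqref{rot} and \eqref{visc},
\[
\M_{R_j}\ge(1-k)\sum_\tau P+k\big([a][\dot a]-\sigma^{-1}[a]^2\big).
\]
By \eqref{ker} and \eqref{P}, the first term is at least the first line of \eqref{res1}. By \eqref{sym} and $s\le2\sigma$, the second term has modulus at most $C\sigma^{1/2}s^{-1}\omega(h/s)|k|$.

Put $\bar\nu=s^{-28/27}$. Since $\sigma\le s^{4/9}$, we have $\nu\ge\bar\nu$, and \eqref{ker} gives
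\[
\omega(h/s)|k|\le\pi\,\omega(h/s)\min\{1,(\bar\nu h)^{-1}\}\le\pi s^{1/27}\omega(\bar\nu h).
\]
For the last inequality, use $\omega(x)\le x^2$ if $\bar\nu h\le1$, and $\omega(x)\le x$ otherwise. This proves \eqref{res1}.
\end{proof}

\subsection{The singular curve}
Since $N\sigma^{1/2}\to\infty$ as $j\to\infty$, we can fix $j_0$ with the following property. For $j\ge j_0$, both lemmas hold, and the term with $\one_{I_j}$ in \eqref{amp1} absorbs the term with $\one_{I_j}$ in \eqref{res1}. Put
\[
Y=\sum_{j\ge j_0}(v_j+R_j).
\]
The sum is locally finite in $\tau>0$, so $Y$ is a curve.

\begin{proposition}\label{curve}
If $T$ is small enough, then for all $0<s<t\le T$ and $0<\tau\le T$,
\[
\M_Y(s,t)\ge0,\qquad \E_Y(\tau)\ge\|\A Y(\tau)\|,\qquad \|Y(\tau)\|\le C\tau^{1/9}.
\]
Moreover, $\|\nabla Y(\tau)\|^2$ and $\|Y(\tau)\|_\infty$ are at least $c\tau^{-51/100}$.
\end{proposition}

\begin{proof}
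Put $\Pi(\tau)=\tau^{-7/9}\omega(\tau^{-28/27}h)$. Since $2^{9/4}<5$, for each small $\tau$ there is $j\ge j_0$ with $\sigma_j^{-9/4}\tau\in[2,10]$. For this $j$ we have $\sigma_j\le\tau^{4/9}$, and so
\begin{equation}\label{pay}
d_j(\tau)\ge c\tau^{-7/9},\qquad \omega(\sigma_j^{-7/3}h)\,d_j(\tau)\ge c\,\Pi(\tau).
\end{equation}
Each $\tau$ belongs to at most five intervals $J_j$, and for these $\sigma_j$ is comparable to $\tau$. Also $\sum_{\sigma_j\le s^{4/9}}\sigma_j^{1/2}\le Cs^{2/9}$. Adding \eqref{amp1} and \eqref{res1} over $j\ge j_0$, we obtain
\[
\M_Y(s,t)\ge\sum_\tau\Big(c\,\Pi(\tau)-C|\ln\tau|\,\tau^{-51/100}\omega(h/\tau)\Big)-Cs^{1/27}\Pi(s).
\]
Since $\omega(h/\tau)\le\omega(\tau^{-28/27}h)$ and $\frac{51}{100}<\frac79$, this is nonnegative for small $T$.

Next, $R_j(\tau)\ne0$ only if $\tau/2\le\sigma_j\le\tau^{4/9}$. So \eqref{amp2}, \eqref{res2} and \eqref{pay} give
\begin{align*}
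\E_Y(\tau)&\ge c\tau^{-7/9}-C\tau^{-1/2}-C|\ln\tau|\,\tau^{-51/100},\\
\|\A Y(\tau)\|&\le C\tau^{-3/4}+C|\ln\tau|\,\tau^{-153/200},\\
\|Y(\tau)\|&\le C\tau^{1/9}+C|\ln\tau|\,\tau^{51/200}.
\end{align*}
As $\frac34<\frac{153}{200}<\frac79$, the second and third claims follow. The last claim is \eqref{amp3}, applied with $\tau\in I_j$.
\end{proof}

\subsection{Construction of the operator}

\begin{proof}[Proof of Theorem \ref{blow}]
Take $T$ as in Proposition \ref{curve}, and so small that $\|Y\|\le\varsigma$ on $(0,T]$. Put $\xi=\dot Y-\G(Y)\in\HH$ and
\[
\Gamma=\{(Y(\tau),\xi(\tau)):0<\tau\le T\}\cup\{(0,\A u):u\in\D(\A),\ \|u\|\le1\}.
\]
The set $\Gamma$ is monotone, because
\[
([\xi],[Y])=\M_Y\ge0,\qquad (\xi-\A u,Y)\ge\E_Y-\|\A Y\|\ge0.
\]
By (F1), it has a maximal monotone extension $\Phi$ whose domain lies in the closed ball of radius $\varsigma$ in $\HH$. Clearly $0\in\Phi(0)$.

Let $\zeta\in\Phi(z)$. Monotonicity against the points $(0,\A u)$ gives $(\A u,z)\le(\zeta,z)\le\varsigma\|\zeta\|$ for all $u\in\D(\A)$ with $\|u\|\le1$. Since $\A$ is self-adjoint, it follows that
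\[
z\in\D(\A)\quad\text{and}\quad\|\A z\|\le\varsigma\|\zeta\|.
\]
Now let $v\in\D(\A)$ and $\lambda>0$, and apply this to $z=(I+\lambda\Phi)^{-1}v$ and $\zeta=\Phi_\lambda(v)$. Then $\zeta=(v-z)/\lambda\in\D(\A)$, and
\[
(\A v,\Phi_\lambda(v))=(\A z,\zeta)+\lambda(\A\zeta,\zeta)\ge-\varsigma\|\Phi_\lambda(v)\|^2.
\]
This proves (i).

The field $y(t)=Y(T-t)$ is smooth for $0\le t<T$ and satisfies $-y'-\G(y)=\xi(T-t)\in\Phi(y)$. So (ii) follows from the uniqueness in Proposition \ref{local}, and (iii) from Proposition \ref{curve}.
\end{proof}

\section{Proof of Theorem \ref{glob}}\label{sec5}

If $4\beta\mu\ge1$, then $\G$ is monotone by Lemma \ref{mon}, and (a) follows from Proposition \ref{local}. For (b) we may therefore assume that
\[
0<\delta:=\frac1{4\beta\mu}-1\le2^{-83}.
\]
Suppose that there is no strong solution on $[0,T]$, and let $y,T_*$ be as in Proposition \ref{local}. From now on $s,t$ denote forward times. Let $\xi=f-y'-\G(y)\in\partial\varphi(y)$, and define
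\[
L(t)=\frac\beta4\|y(t)\|_4^4,\qquad E(t)=\frac\mu2\|\nabla y(t)\|^2+L(t)+\varphi(y(t))-\varphi(0)-(\zeta_0,y(t)).
\]
Since $\zeta_0\in\partial\varphi(0)$, we have $E\ge\frac\mu2\|\nabla y\|^2+L$. We write $\bar E(\rho)$ and $\bar L(\rho)$ for the averages of $E$ and $L$ over $(T_*-\rho,T_*)$, and put
\[
K=2\sup_{t<T_*}\|y(t)\|\Big(\sup_{t\le T}\|f(t)-\zeta_0\|+\|f'\|_{L^1(0,T;\HH)}\Big)<\infty.
\]

\step{I}{A lower bound of Leray type.}
By (F4), \eqref{BC} and \eqref{apr},
\[
E'=(f-\zeta_0-\mathcal B(y)-y',y')\le-\tfrac12\|y'\|^2+C+C\|y\|_{\VV}^3\big(1+\|y'\|+\|y\|_{\VV}^3\big)\le C(1+E)^3.
\]
As $E$ is unbounded near $T_*$, integration gives $(1+E(t))^{-2}\le C(T_*-t)$. Hence
\begin{equation}\label{leray}
1+\bar E(\rho)\ge c\rho^{-1/2}.
\end{equation}

\step{II}{The variational inequality.}
Fix $s<T_*$ and let $z=y(s)$. Convexity gives
\[
(\mu\A y+\beta\mathcal C(y)+\xi-\zeta_0,y-z)\ge E(t)-E(s)+\tfrac\mu2\|\nabla(y-z)\|^2.
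\]
Also
\[
|(\mathcal B(y),y-z)|\le\|y\|_4^2\|\nabla(y-z)\|\le\tfrac\mu2\|\nabla(y-z)\|^2+8(1+\delta)L.
\]
Testing the equation with $y-z$ and integrating, we get for $s<t<T_*$
\begin{equation}\label{evi}
\frac12\|y(t)-y(s)\|^2+\int_s^tE\le(t-s)(E(s)+K)+9\int_s^tL.
\end{equation}
By \eqref{apr}, $L$ is integrable on $(0,T_*)$, and hence so is $E$. Taking $s=T_*-\rho$ and letting $t\uparrow T_*$ yields
\begin{equation}\label{hardy}
-\rho\,\bar E'(\rho)=\bar E(\rho)-E(T_*-\rho)\le K+9\bar L(\rho).
\end{equation}

\step{III}{Time translates.}
By \eqref{leray}, $\bar E(R)\ge2K$ for all small $R$. Fix such an $R$, let $2^{-80}R\le h\le R/4$, and put $v(t)=y(t)-y(t-h)$. Lemma \ref{mon} and the monotonicity of $\Phi$ give
\begin{equation}\label{shift}
\frac12\frac d{dt}\|v\|^2+\frac\beta4\|v\|_4^4\le4\delta\big(E(t)+E(t-h)\big)+\|f(t)-f(t-h)\|\,\|v\|.
\end{equation}
By \eqref{evi} and $L\le E$,
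\[
\frac12\|v(t_0)\|^2\le h\big(E(t_0-h)+K\big)+8\int_{t_0-h}^{t_0}E.
\]
Averaging over $t_0\in(T_*-\frac34R,T_*-\frac14R)$, we find a $t_0$ in this interval with $\frac12\|v(t_0)\|^2\le h(K+18\bar E(R))$. We integrate \eqref{shift} from $t_0$ to $T_*$ and use $8\delta R\le h$. This gives
\[
\frac1h\int_{T_*-h}^{T_*}\frac\beta4\|v\|_4^4\,dt\le2K+18\bar E(R)+\frac{8\delta R}h\bar E(R)\le20\bar E(R).
\]
Let $L_-$ be the average of $L$ over $(T_*-2h,T_*-h)$. Minkowski's inequality gives $\bar L(h)^{1/4}\le L_-^{1/4}+(20\bar E(R))^{1/4}$. Since $\bar L(2h)\ge\min\{\bar L(h),L_-\}$, it follows that
\begin{equation}\label{rec}
\bar L(h)^{1/4}\le\bar L(2h)^{1/4}+(20\bar E(R))^{1/4}.
\end{equation}

\step{IV}{Iteration.}
We have $\bar L(R)\le\bar E(R)$ and $\bar L(R/2)\le2\bar E(R)$. So \eqref{rec} gives $\bar L(2^{-k}R)\le20k^4\bar E(R)$ for $1\le k\le80$. Therefore
\[
\bar L(\rho)\le40\cdot80^4\,\bar E(R)\qquad\text{for }2^{-80}R\le\rho\le R.
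\]
Integrating \eqref{hardy} over this range, we obtain
\[
\bar E(2^{-80}R)\le\Big(1+80\ln2\,\big(\tfrac12+360\cdot80^4\big)\Big)\bar E(R)\le2^8\,80^5\,\bar E(R).
\]
This holds for all small $R$, so $\bar E(2^{-80n}R)\le(2^8\,80^5)^n\bar E(R)$ for every $n$. On the other hand, \eqref{leray} gives $1+\bar E(2^{-80n}R)\ge cR^{-1/2}2^{40n}$. Since $80^5<2^{32}$, these bounds contradict each other for large $n$. This proves (b). \qed

\end{document}
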